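# RECOVERING EVOLUTIONARY TREES AT OPTIMAL RESOLUTION THROUGH CERTIFIED QUARTETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that estimates every edge of a Jukes-Cantor tree with the best possible accuracy, up to a constant factor. It needs no lower bound on the edge lengths, and its guarantee does not depend on the depth of the tree. Suppose that there are $n$ taxa, $m$ symbols and $\ell$ sites, and that the mutation probabilities are at most $g$, where $g$ stays below the Kesten-Stigum threshold. With probability at least $1-\delta$, the algorithm returns no false edge and estimates each edge length $\Delta_e$ within $\mathcal O\big(\sqrt{(\Delta_e+g^2/m)L/\ell}+L/\ell\big)$, where $L=\ln(n/\delta)$. For large alphabets the same holds up to the percolation threshold. We prove matching lower bounds. In particular, if all mutation probabilities lie in $[f,g]$, then $\Theta\big((1/f+g^2/(mf^2))L\big)$ sites are necessary and sufficient to recover the topology.

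## 1. Introduction.

Aligned sequences of a given length reveal an evolutionary tree only down to a certain resolution. Some divergences leave too few mutations to be detected, and others are obscured by coincidences elsewhere in the tree. A reconstruction algorithm should find and measure every edge that the data can support, even when neighboring edges are beyond reach.

Following Erdős *et al.* [8], Csűrös and Kao [4] proved a guarantee for both topology and edge lengths in the Jukes-Cantor model. Suppose that the tree has $n$ leaves and depth $d$, and that its mutation probabilities lie in $[f,g]$. Let $\alpha=m/(m-1)$ for an alphabet of size $m$, and let $L=\ln(n/\delta)$. By their Theorem 3.3, the Harmonic Greedy Triplets (HGT) algorithm recovers the topology, and all edge lengths within $-\lambda\ln(1-\alpha f)$, with probability $1-\delta$ from

$$\ell=\mathcal O\left(\frac{L}{(1-\alpha g)^{4d+8}f^2\lambda^2}\right)\tag{1.1}$$

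sites.

Later work improved this result in three separate directions. The first removes the depth factor by estimating ancestral sequences. Put $G=-\ln(1-\alpha g)$. Below the Kesten-Stigum threshold $G=\ln\sqrt2$, logarithmic length suffices. This was shown for balanced trees by Mossel [15], and for general trees with discretized edge lengths by Daskalakis, Mossel and Roch [5]; see also [14, 19, 20]. Mossel, Roch and Sly [16] extended the range to $G<\ln2$ for large alphabets. These recovery guarantees all assume a positive lower bound on every edge length. The second direction removes that assumption by contracting short edges [6, 10], but keeps a sample size exponential in the depth. The third concerns the factor $f^{-2}$, which is necessary for fixed $m$ and $g$ [21]. Mossel and Steel replaced it by $f^{-1}$ for an infinite alphabet [17], and for alphabets of size about $n^2\log n$ [18].

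This paper presents an algorithm, called *Certified Quartet Joining* (CQJ), that makes all three improvements at once in the ranges of $G$ just mentioned. It accepts edges of arbitrarily small length, returns no false edge, and estimates every edge length $\Delta_e$ with error

$$\mathcal O\left(\sqrt{\Big(\Delta_e+\frac{g^2}{m}\Big)\frac L\ell}+\frac L\ell\right).\tag{1.2}$$

When a lower bound $f$ does hold, the whole topology is recovered from

$$\ell=\mathcal O\left(\Big(\frac1f+\frac{g^2}{mf^2}\Big)L\right)\tag{1.3}$$

sites. Both bounds are optimal up to a constant factor, jointly in $n,\delta,f,g$ and $m$.

The closest earlier algorithms are those of [5] and [14], which also join subtrees by comparing estimated ancestral sequences. To our knowledge, no earlier result recovers all edges above a fixed length from $\mathcal O(\log n)$ sites when the depth is unrestricted and the other edges may be arbitrarily short, even for $m=2$. Bound (1.3) also locates the change from $f^{-1}$ to $f^{-2}$ at $f\asymp g^2/m$. The main difficulty in the analysis is that the same short sequences are used to choose subtrees and to test them. CQJ stores one subtree for each quartet of taxa, in such a way that the choice depends only on a part of the true tree fixed by that quartet. The symmetries of the model then allow the sites to be reused.

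Section 2 sets up the model and the tools. Section 3 describes and analyzes the algorithm. Section 4 proves the lower bounds, and Section 5 discusses what remains open.

## 2. Model and techniques.

### 2.1. Model of sequence evolution.

The alphabet $\mathcal A$ has $m\ge2$ symbols, and $\alpha=m/(m-1)$. An *evolutionary tree* $T$ is a rooted binary tree whose $n\ge4$ leaves are the taxa. Each node $v$ carries a sequence $S_v\in\mathcal A^\ell$, where $\ell\ge4$. The root sequence is arbitrary. Along an edge $e$, each site independently keeps its symbol with probability $1-p_e$, and otherwise takes a uniformly chosen different symbol. Only the leaf sequences are observed. We assume

$$0\le p_e\le g,$$

where $0<g<1-1/m$ is known.

The *length* of $e$ is $\Delta_e=-\ln(1-\alpha p_e)$, and $G=-\ln(1-\alpha g)$. The *distance* $\Delta_{uv}$ is the total length of the path from $u$ to $v$, and the *closeness* is $\sigma_{uv}=e^{-\Delta_{uv}}$. A path acts like one edge of the same length, and its mutation probability is at most its length. The *topology* $\Psi(T)$ is the unrooted tree obtained by merging the two root edges into one edge $e_0$. Thus $e_0$ has length at most $2G$, and all other edges have length at most $G$.

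**Standing assumption.** A number $G_0<\ln2$ is fixed, and $G\le G_0$. If $G_0<\ln\sqrt2$, then $m$ is arbitrary and we set $s=2$. Otherwise we set $s=1$ and assume $m\ge m_0$, where $m_0$ is given by Lemma 2.3.

All constants depend on $G_0$ only. Note that $g\le G\le4g$ and $e^{sG}\le2$. Fix $0<\eta\le1/4$ such that

$$\gamma=\tfrac12e^{s(1+4\eta)G_0}<1.$$

Let $\Gamma$ be the group acting on $\mathcal A^\ell$ that is generated by permutations of the sites and permutations of the symbols at a single site. It is transitive on sequences. The stabilizer of a sequence is transitive on each Hamming sphere around that sequence. The mutation process commutes with $\Gamma$, and the output law of our algorithm will be unchanged when one element of $\Gamma$ is applied to all input sequences. We may therefore assume that the root sequence is uniform. The process is then reversible and can be rooted at any node of $\Psi(T)$.

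### 2.2. Probabilistic and algebraic techniques.

Identify the symbols with the vertices of a regular simplex of unit vectors, so that distinct symbols have inner product $-1/(m-1)$. If $y_u,y_v$ are the labels of two nodes at one site, then

$$\mathbb E[y_v\mid y_u]=\sigma_{uv}y_u.\tag{2.1}$$

For sequences $Y,Y'$, let $\hat\sigma(Y,Y')$ be the average of their inner products over the sites. It equals $1-\alpha q$ if they differ at a fraction $q$ of the sites. Put $\hat\Delta=-\ln\hat\sigma$, with $\hat\Delta=\infty$ if $\hat\sigma\le0$.

A *block* is a single site if $m\ge3$, and an ordered pair of distinct sites if $m=2$. In the latter case we represent the label $(y,y')$ of a block by the unit vector $(y,y')/\sqrt2\in\mathbb R^2$. Equation (2.1) remains true for blocks. For four block labels define

$$W=\langle y_1,y_2\rangle\langle y_3,y_4\rangle-\langle y_1,y_4\rangle\langle y_2,y_3\rangle=\langle y_1\wedge y_3,\ y_2\wedge y_4\rangle .$$

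The second form shows that $|W|\le1$. For $m\ge3$, the mean of $W$ is a linear invariant of the kind introduced by Lake [12]; see [2]. For $m=2$ it is a multiple of a quadratic invariant of Cavender and Felsenstein [3]. Define

$$\psi(\Delta)=\begin{cases}\frac{m-2}{m-1}(1-e^{-\Delta})&\text{if }m\ge3;\\[2pt] \frac12(1-e^{-2\Delta})&\text{if }m=2.\end{cases}$$

In both cases $\psi(0)=0$ and $\frac12e^{-2\Delta}\le\psi'(\Delta)\le1$.

**Lemma 2.1.** *Consider a four-leaf tree with topology $12|34$, middle length $\Delta$, and pendant lengths in $[0,q]$. Then*

$$\mathbb EW=\sigma_{12}\sigma_{34}\,\psi(\Delta),\qquad \mathbb EW^2\le2\Delta+32q^2/m.$$

*Proof.* Let $y,y'$ be the block labels at the ends of the middle edge. Given these, the leaves are independent. Since $W$ is multilinear, (2.1) gives $\mathbb EW=\sigma_{12}\sigma_{34}\mathbb E(1-\langle y,y'\rangle^2)$. A direct calculation shows that the last expectation is $\psi(\Delta)$.

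The event $y\ne y'$ has probability at most $2\Delta$. Condition on $y=y'$. Then $W\ne0$ requires a mutation on one of the pendant edges $1,3$ and on one of the pendant edges $2,4$. For $m=2$ this has probability at most $16q^2$, as required.

For $m\ge3$ it has probability at most $4q^2$. The probability that two mutated leaves receive the same symbol is at most $6q^2/(m-1)$. If this does not happen, a mutated leaf differs from all three other leaves, so $|W|\le2/(m-1)$. The conditional second moment is thus at most $6q^2/(m-1)+16q^2/(m-1)^2\le21q^2/m$. □

For four sequences, write $\overline W$ and $\overline{W^2}$ for the averages of $W$ and $W^2$ over all blocks. Put $k=\lfloor\ell/4\rfloor$. The next lemma requires symmetry, but no independence between sites.

**Lemma 2.2.** *Let $S,Y_2,Y_4$ be fixed sequences. Suppose that the law of $(Y_1,Y_3)$ is invariant under the stabilizer of $S$ in $\Gamma$. Then for $0<t\le1/2$ and $\Lambda>0$,*

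$$\Pr\Big\{\overline W>t\,\overline{W^2}+\frac{\Lambda}{kt}\Big\}\le e^{-\Lambda}.$$

*Proof.* Fix $k$ disjoint blocks. For each block, independently apply to $(Y_1,Y_3)$ a uniformly chosen element of $\Gamma$ that acts only on that block and fixes $S$. This preserves the law of the pair. Given the original pair, the resulting values $W_1,\dots,W_k$ are independent.

We claim that the randomized $y_1\wedge y_3$ has mean zero. For $m=2$, the randomization is the identity or a reflection of the plane, and a reflection reverses the wedge product. For $m\ge3$, let $z$ be the symbol of $S$, and assume $y_1\ne y_3$. If both differ from $z$, their images are exchangeable, and the claim follows from antisymmetry. If one equals $z$, the image of the other has mean $-z/(m-1)$, which is parallel to $z$.

Hence each $W_i$ has conditional mean zero. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$,

$$\mathbb E\exp\sum_{i=1}^k(tW_i-t^2W_i^2)\le1.$$

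Average the exponent over all choices of $k$ disjoint blocks, as in Hoeffding [11]. Jensen's inequality gives $\mathbb E\exp\big(k(t\overline W-t^2\overline{W^2})\big)\le1$. Markov's inequality completes the proof. □

A *posterior sample* for a rooted tree is a symbol drawn from the conditional law of the root label given the leaf labels. Its closeness to the root is its expected inner product with the root label. The next lemma uses the second moment calculations of Evans *et al.* [9] and Lyons [13]. The idea of applying such a bound recursively to a fixed number of levels is due to Mossel [15].

**Lemma 2.3.** *There are constants $\kappa$, $r\ge3$ and $m_0$ with the following property. Let $H$ be a rooted binary tree of height at most $r-1$. Suppose that its edges have length at most $(1+4\eta)G$, except that one edge may have length up to $3G$, and edges ending at depth $r-1$ may have length up to $(\kappa+6)G$. Then the posterior sample has closeness at least $e^{-(\kappa-2)G}$ to the root.*

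*Proof.* We may assume that $H$ is not a single node. Set $\kappa_0=1+48/(1-\gamma)$ and $\kappa=8\kappa_0+4$. Let $a$ be the root and $|z|$ the depth of a node $z$. Give each leaf $x$ the weight $w_x=2^{-|x|}$. The leaves below $z$ have total weight $2^{-|z|}$. Telescoping therefore gives

$$\mathcal E:=\sum_{x,x'}w_xw_{x'}e^{s\Delta_{a,\mathrm{lca}(x,x')}}=1+\sum_{z\ne a}4^{-|z|}\big(e^{s\Delta_{az}}-e^{s\Delta_{a,\mathrm{parent}(z)}}\big).$$

At depth $j<r-1$ there are at most $2^j$ nodes, each with $e^{s\Delta_{az}}\le8(2\gamma)^j$. They contribute at most $48\gamma^jG$. Depth $r-1$ contributes at most $(\kappa+6)2^{\kappa+10}\gamma^{r-1}G$, which is at most $G$ for a suitable $r$. Thus $\mathcal E\le1+\kappa_0G$.

The closeness of the posterior sample is $\beta=\mathbb E\|\mathbb E[y_a\mid\text{leaves}]\|^2$. By the Cauchy-Schwarz inequality, every vector-valued function $Z$ of the leaf labels satisfies

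$$\beta\,\mathbb E\|Z\|^2\ge(\mathbb E\langle Z,y_a\rangle)^2.\tag{2.2}$$

If $s=2$, take $Z=\sum_xw_xe^{\Delta_{ax}}y_x$. Then $\mathbb E\langle Z,y_a\rangle=1$ and $\mathbb E\|Z\|^2=\mathcal E$, so $\beta\ge e^{-\kappa_0G}$.

If $s=1$, generate the labels by opening each edge $e$ with probability $e^{-\Delta_e}$ and giving the open clusters independent uniform symbols. For $i=1,2$, let $Z_i$ be the sum of $2w_xe^{\Delta_{ax}}$ over the leaves of the $i$-th branch of $a$ that lie in the cluster of $a$. These variables are independent, have mean 1, and satisfy $\mathbb E(Z_1+Z_2)^2=4\mathcal E$. Hence

$$\Pr\{Z_1>0,\ Z_2>0\}\ge\frac1{\mathbb EZ_1^2\,\mathbb EZ_2^2}\ge e^{-4(\mathcal E-1)}\ge e^{-4\kappa_0G}.$$

Some edge is closed with probability $\mathcal O(G)$, so two clusters share a symbol with probability $\mathcal O(G/m)$. Let $Z$ be a symbol that occurs at leaves of both branches, or an arbitrary symbol if there is none. Then $Z=y_a$ with probability at least $e^{-4\kappa_0G}-\mathcal O(G/m)$. It follows that

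$$\mathbb E\langle Z,y_a\rangle\ge e^{-4\kappa_0G}-\mathcal O(G/m)\ge e^{-(4\kappa_0+1)G}$$

when $m\ge m_0$ for a suitable $m_0$. Now apply (2.2). □

We fix these constants and put

$$N=2^r,\qquad D=6r+2\kappa+5,\qquad \epsilon=\min\{\eta,2^{-\kappa-r-1}\}.$$

### 2.3. Graph-theoretic techniques.

Deleting an edge of $\Psi(T)$ leaves two subtrees. The set of taxa in either one is a *clade*, and the endpoint of the edge in that subtree is the *top* of the clade. A clade with more than one taxon is the union of two *child clades*, and every clade properly contained in it lies in one of these. Two clades are nested, are disjoint, or together contain all taxa.

A *key* is a tuple $\mathbf x=(x_1,x_2,x_3,x_4)$ of taxa, with repetitions allowed. It is *proper* if some edge separates $\{x_1,x_2\}$ from $\{x_3,x_4\}$. The separating edges form a path, called the *stem*. The two ends of the stem are the tops of two clades that lie beyond it, one containing $x_1,x_2$ and the other containing $x_3,x_4$. Their union is the *region* $R(\mathbf x)$. If $x_1=x_2$, the first clade is $\{x_1\}$.

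A *probe* is either a taxon or an ordered pair $P=(P_1,P_2)$ of probes. In the second case it is *compound*. We view probes as rooted binary trees. For a taxon $P$ we use the convention $P_1=P_2=P$. Let $x(P)$ be the leftmost taxon of $P$. The key of a compound probe is

$$\big(x(P_{11}),x(P_{12}),x(P_{21}),x(P_{22})\big).$$

If this key is proper, its stem and region are called the stem and region $R(P)$ of the probe. A taxon is *valid* and is its own region. A compound probe $(A,B)$ is *valid* if $A$ and $B$ are valid and some edge separates $R(A)$ from $R(B)$. A valid probe need not contain all taxa of its region.

**Lemma 2.4.** *A valid probe $P=(A,B)$ has a proper key. Let $U_A,U_B$ be the two clades of its region, with tops $v_A,v_B$. Then $R(A)\subseteq U_A$. If $A$ is a taxon, then $U_A=\{A\}$. Otherwise $v_A$ is an interior node of the stem of $A$, and the two child clades of $U_A$ contain $U_{A_1}$ and $U_{A_2}$, respectively. The same holds for $B$.*

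*Proof.* By induction, the taxa of $A$ and $B$ lie in their regions. An edge $e$ separating these regions shows that the key is proper. The case of a taxon is immediate.

If $A$ is compound, the subtree spanned by $R(A)$ consists of the stem of $A$ and the entire subtrees of $U_{A_1}$ and $U_{A_2}$. It does not contain $e$. A path can leave it only at an interior node of the stem. Let $v$ be the node at which the path toward $e$ leaves. The path from $x(A_1)$ to $x(A_2)$ stays in the spanned subtree and passes through $v$. Thus $v=v_A$, and the assertions follow. □

Inside a valid probe $P$, every proper subprobe $X$ therefore has a clade $U_X\supseteq R(X)$ with top $v_X$, both determined by the parent of $X$. Two subprobes have disjoint clades unless one contains the other. For each compound proper subprobe $X$, we call the paths from $v_X$ to $v_{X_1}$ and to $v_{X_2}$ *links* of $P$. The links and the stem are edge-disjoint, and they embed $P$, with its root suppressed, in $\Psi(T)$. The links of $(A,B)$ are those of $A$, those of $B$, and at most four *new links* that start at $v_A$ or $v_B$.

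## 3. The CQJ algorithm.

### 3.1. Quartet tests.

Let $0<\delta<1$ and $L=\ln(n/\delta)$. For sufficiently large constants $K_1$ and $K\ge4$, define

$$\Lambda=K_1L,\qquad \xi=\frac\Lambda k,\qquad \phi=K\Big(\xi+G\sqrt{\xi/m}\Big),\qquad t=\frac{\sqrt K\,\xi}{\phi}.$$

The number $\phi$ is the resolution of the algorithm. Note that $t\le K^{-1/2}\le1/2$.

The algorithm stores a sequence $Y_X$ with each probe $X$ that it keeps. For a taxon, $Y_X=S_X$. We abbreviate $\hat\sigma(Y_X,Y_Z)$ and $\hat\Delta(Y_X,Y_Z)$ to $\hat\sigma_{XZ}$ and $\hat\Delta_{XZ}$.

The test on $(X_1,X_2,X_3,X_4)$ *rejects* the pairing $X_1X_3|X_2X_4$ if the four sequences satisfy

$$\overline W>t\,\overline{W^2}+\xi/t.\tag{3.1}$$

The pairing $X_1X_2|X_3X_4$ is *certified* if both other pairings are rejected, that is, if (3.1) holds for $(X_1,X_2,X_3,X_4)$ and for $(X_1,X_2,X_4,X_3)$.

### 3.2. Building the table.

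The algorithm fills a table in $n$ rounds. There is a permanent *slot* for each taxon, and a slot $(j,\mathbf x)$ for each round $j$ and key $\mathbf x$. A slot holds at most one *entry*. An entry consists of a probe $P$, represented by pointers to the slots of its children, a sequence $Y_P$, and a count $\nu(P)\in\{0,1\}$. Taxa have count 0. As in [14], the count allows one unusually long link, which accommodates $e_0$.

The *candidates* of round $j$ are the pairs $P=(A,B)$ in which each of $A,B$ is a taxon or an entry of round $j-1$. A candidate passes the *separation tests* if the following hold.

(a) $A$ and $B$ have no taxon in common.

(b) For each compound child $X$ of $A$, with sibling $X'$, and each $Z\in\{B_{11},B_{12},B_{21},B_{22}\}$, the pairing $X_1X_2|X'Z$ is certified. The same holds with $A$ and $B$ exchanged.

(c) If $A$ and $B$ are both compound, then $A_1A_2|B_1B_2$ is certified.

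The *window* of $P$ is the tree obtained by cutting $P$ at depth $r$ and suppressing the root. Its leaves are at most $N$ subprobes, called the *frontier*. For each window edge, choose by a fixed rule frontier members $X,X'$ on one side and $Z,Z'$ on the other, such that no other window edge separates the two pairs. If an endpoint is a leaf, the corresponding pair consists of that leaf twice. The *fitted length* of the edge is

$$\tfrac12\big(\hat\Delta_{XZ}+\hat\Delta_{X'Z'}-\hat\Delta_{XX'}-\hat\Delta_{ZZ'}\big),$$

rounded to the nearest positive multiple of $\epsilon G/2$. The candidate passes the *length tests* if the following hold. They are checked in order, so that the fitted lengths are finite when used.

(d) $\hat\Delta_{XZ}\le DG$ for all frontier members $X,Z$.

(e) Each new link, meaning each window edge from a compound $A$ or $B$ to one of its children, has fitted length at most $(2+2\eta)G$.

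(f) $\nu(P)\le1$, where $\nu(P)$ is $\nu(A)+\nu(B)$ plus the number of new links with fitted length above $(1+2\eta)G$.

Among the candidates with key $\mathbf x$ that pass all tests, slot $(j,\mathbf x)$ receives one with the smallest count. Ties are broken by a fixed order on pairs of slots.

For the chosen $P=(A,B)$, consider the part of the window rooted at $A$, with its fitted lengths and with the stored sequences at its leaves. At each site, draw a posterior sample for this tree, using a fresh random seed belonging to that slot and site. The resulting sequence is $Y_P$. If $A$ is a taxon, this gives $Y_P=S_A$.

### 3.3. Building the tree.

Call the entries of round $n$ *final*. For each final entry whose key has four distinct taxa, put the quartet $x_1x_2|x_3x_4$ into a set $\mathcal Q$. Close $\mathcal Q$ under the dyadic rule, used also in [8],

$$xy|zw,\quad xy|zw'\quad\Longrightarrow\quad xy|ww'\qquad(w\ne w').\tag{3.2}$$

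For each triple of distinct taxa $x,z,w$, form $U=\{x\}\cup\{y:xy|zw\in\mathcal Q\}$. Keep the bipartition $U|U^c$ if every quartet $yy'|zz'$ with $y,y'\in U$ and $z,z'\in U^c$ belongs to $\mathcal Q$. This is the criterion of Berry and Gascuel [1]. The output $T^*$ is the tree whose edges are the pendant edges and the kept bipartitions.

For a final entry $P=(A,B)$, evaluate $\overline W$ on $(A_1,A_2,B_1,B_2)$ and set

$$\tilde\Delta_P=\psi^{-1}\left(\frac{\overline W}{\hat\sigma_{A_1A_2}\hat\sigma_{B_1B_2}}\right),\tag{3.3}$$

after clipping the argument to $[0,\psi((D+1)G)]$. For an edge $e$ of $T^*$, let $\Delta^*_e$ be the minimum of $\tilde\Delta_P$ over the final entries for whose keys $e$ separates $\{x_1,x_2\}$ from $\{x_3,x_4\}$. If any of these operations is undefined, the output is arbitrary.

### 3.4. Outline of the algorithm.

**Algorithm** Certified Quartet Joining.
**Input:** $g$, $\delta$, and the $n$ leaf sequences.

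1. If $\phi>\eta G$, output the star with all lengths zero and stop.
2. Enter the taxa into the table.
3. For $j=1,\dots,n$ and for each key $\mathbf x$:
   - apply tests (a)–(f) to the candidates with key $\mathbf x$;
   - if any pass, store one of smallest count in slot $(j,\mathbf x)$ and draw its sequence.
4. Compute $\mathcal Q$, $T^*$ and $\Delta^*$ as in §3.3, and output the weighted tree.

### 3.5. Running time and sample size.

**Theorem 3.1.** *The CQJ algorithm uses $\mathcal O(n^9\ell)$ arithmetic operations and random draws.*

*Proof.* Each round has $\mathcal O(n^8)$ candidates, and each candidate requires $\mathcal O(1)$ statistics. A statistic takes $\mathcal O(\ell)$ time. For $m=2$, the block averages are computed from the counts of the 16 site patterns. A posterior sample takes constant time, because the window has constant size and the symbols absent from its leaves are interchangeable. Step 4 takes $\mathcal O(n^7+n^4\ell)$ time. □

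**Theorem 3.2.** *Under the standing assumption, there is a constant $C$, depending only on $G_0$, such that with probability at least $1-\delta$ the CQJ algorithm outputs a tree $T^*$ with both properties below.*

1. *$T^*$ is obtained from $\Psi(T)$ by contracting a set of internal edges, each of length at most $C\big(L/\ell+g\sqrt{L/(m\ell)}\big)$.*
2. *For every edge $e$ of $\Psi(T)$, with $\Delta_e^*=0$ if $e$ is contracted,*

$$|\Delta_e^*-\Delta_e|\le C\left(\sqrt{\Big(\Delta_e+\frac{g^2}m\Big)\frac L\ell}+\frac L\ell\right).$$

Since $\Delta_e\ge p_e$, the following corollary is immediate. Its second part has the same conclusion as Theorem 3.3 of [4], with the factor $(1-\alpha g)^{-4d-8}$ in (1.1) replaced by $g$.

**Corollary 3.3.** *Suppose also that every $p_e\ge f>0$, and let $0<\lambda\le1$. For a suitable constant $C'$, each statement below holds with probability at least $1-\delta$.*

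1. *If $\ell\ge C'\lambda^{-2}\big(1/f+g^2/(mf^2)\big)L$, then $T^*=\Psi(T)$ and $|\Delta^*_e-\Delta_e|<\lambda\Delta_e$ for all $e$.*
2. *If $\ell\ge C'gL/(f^2\lambda^2)$, then $T^*=\Psi(T)$ and $|\Delta^*_e-\Delta_e|<-\lambda\ln(1-\alpha f)$ for all $e$.*

The rest of this section proves Theorem 3.2. If $\phi>\eta G$, every edge has length at most $2\phi/\eta$, and the star satisfies the theorem. We therefore assume $\phi\le\eta G$, which implies $\xi\le G/K$. Up to the end of Lemma 3.8, implied constants do not depend on $K$.

For the analysis, consider the *guarded run*. It uses the same data and seeds as the algorithm, but also discards every invalid candidate. Slots with improper keys stay empty in this run. Every other slot has a region that does not depend on the data.

**Lemma 3.4.** *Let $U$ be a clade with top $v$. In the guarded run, the contents of the slots with regions in $U$ are a function of the leaf sequences in $U$ and the seeds of those slots. Given $S_v$, these contents are independent of all sequences outside the subtree of $U$ and of all other seeds. Applying $\pi\in\Gamma$ to $S_v$ changes their conditional law by applying $\pi$ to every stored sequence.*

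*Proof.* By Lemma 2.4, the children of a valid candidate have regions inside the region of its key. All tests on the candidate, and the drawing of its sequence, use only its own subprobes. The first assertion follows by induction on the round. The second follows from the Markov property. For the third, all decisions use statistics invariant under $\Gamma$, while mutation and posterior sampling commute with $\Gamma$ in law. □

Let $E_1$ be the event that, in the guarded run, (3.1) fails for every four filled slots $X_1,\dots,X_4$ such that an edge separates $R(X_1)\cup R(X_3)$ from $R(X_2)\cup R(X_4)$.

**Lemma 3.5.** *For $K_1$ large enough, $\Pr\{E_1\}\ge1-\delta/2$. On $E_1$, the algorithm coincides with the guarded run.*

*Proof.* Fix four slots and a separating edge. Let $U$ be the side containing $R(X_1)\cup R(X_3)$, and let $v$ be its top. Condition on $S_v$, on the contents of the slots with regions in $U^c$, and on $X_1,X_3$ being filled. By Lemma 3.4, the hypothesis of Lemma 2.2 holds. There are at most $2n^5$ slots, so $E_1$ fails with probability at most $16n^{20}e^{-\Lambda}\le\delta/2$.

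By induction on the round, it remains to show the following: on $E_1$, if $A$ and $B$ are entries of the guarded run and $(A,B)$ passes (a)–(c), then $(A,B)$ is valid. Let $\mathcal U_A$ consist of the two clades of $R(A)$ if $A$ is compound, and of the single clade $\{A\}$ otherwise. Define $\mathcal U_B$ likewise.

Suppose that $V\subseteq U$ for some $U\in\mathcal U_A$ and $V\in\mathcal U_B$. If $U$ is a singleton, then $A$ and $B$ share a taxon, contrary to (a). Otherwise $U=U_X$ for a compound child $X$ of $A$, with sibling $X'$. Let $B_i$ be the probe corresponding to $V$, and put $Z=B_{i1}$. Then $R(Z)\subseteq V$, and if $V$ is not a singleton, $R(Z)$ lies in a child clade of $V$. Hence $R(Z)$ lies in a child clade of $U$, whether or not $V=U$. That child clade contains exactly one of $R(X_1),R(X_2)$, and is disjoint from the other and from $R(X')$. On $E_1$ the corresponding pairing is not rejected, contrary to (b). Symmetrically, $U\subseteq V$ is impossible.

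Now suppose that $U$ and $V$ intersect. They are not nested, so together they contain all taxa, and $U$ is not a singleton. The other member of $\mathcal U_A$ then lies in $V$, which we have just excluded. Thus all the clades in $\mathcal U_A$ and $\mathcal U_B$ are pairwise disjoint.

If $A$ or $B$ is a taxon, its pendant edge separates the two regions. Otherwise there are four disjoint clades in a binary tree, so some edge separates two of them from the other two. By (c) and $E_1$, it separates $R(A)$ from $R(B)$. □

The stored sequences need not have independent sites. We compare them with sequences that do. Fix slots $X_1,\dots,X_j$, where $2\le j\le N$, and pairwise disjoint clades $U_i\supseteq R(X_i)$ with tops $v_i$. If the slots are filled, let $q_i$ be the fraction of sites at which $Y_{X_i}$ differs from $S_{v_i}$. The *surrogate* is the Jukes-Cantor model on the subtree spanned by the $v_i$, with an extra pendant edge of mutation probability $q_i$ at each $v_i$. When $q_i<1-1/m$, this edge has length $\hat\Delta(Y_{X_i},S_{v_i})$.

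Let $h$ be a fixed function of the surrogate's labels at one site or one block, with $|h|\le2$. In the one-site case, $h$ may also use that site's seed from a fixed slot of a later round than all the $X_i$. Let $\bar h$ be its average over all sites or blocks, evaluated on the sequences $S_v$ and $Y_{X_i}$. Write $\mathbb E_\circ$ for expectation in the surrogate.

**Lemma 3.6.** *In the guarded run, except with probability $\mathcal O(e^{-\Lambda})$, either some $X_i$ is empty or*

$$|\bar h-\mathbb E_\circ h|\le2\sqrt{\xi\,\mathbb E_\circ h^2}+2\xi.\tag{3.4}$$

*Proof.* Condition on the slots being filled and on the values $q_i$. By Lemma 3.4 and the transitivity of $\Gamma$, this does not change the joint law of the sequences on the spanned subtree. Given those sequences, the $Y_{X_i}$ are independent, and $Y_{X_i}$ is uniform on the Hamming sphere of radius $q_i\ell$ around $S_{v_i}$. The joint law is therefore that of $\ell$ independent surrogate sites, conditioned on exactly $q_i\ell$ mutations on the $i$-th extra edge, for each $i$.

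We next compare the two laws on a set of $b\le\ell/2$ sites, in the spirit of [7]. For one extra edge with parameter $q$, a pattern with $c$ mutations has likelihood ratio

$$\frac{\Pr\{\mathrm{Bin}(\ell-b,q)=q\ell-c\}}{\Pr\{\mathrm{Bin}(\ell,q)=q\ell\}}.$$

The largest atom of $\mathrm{Bin}(a,q)$ is $\Theta\big((1+aq(1-q))^{-1/2}\big)$, uniformly in $a$ and $q$, and the denominator is such an atom. So the ratio is bounded by an absolute constant $c_0$.

Any $k$ disjoint blocks or sites occupy at most $\ell/2$ sites. Averaging over their choice and applying Jensen's inequality gives, for every real $\tau$,

$$\mathbb E\,e^{\tau k(\bar h-\mathbb E_\circ h)}\le c_0^N\big(\mathbb E_\circ e^{\tau(h-\mathbb E_\circ h)}\big)^k.$$

Bernstein's bound on the right-hand side now shows that a deviation above $\sqrt{2\xi\,\mathbb E_\circ h^2}+4\xi/3$ has probability at most $2c_0^Ne^{-\Lambda}$. □

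Let $E_2$ be the event that (3.4) holds for all choices of filled slots and clades, and for all of the following functions:

- $W$ and $W^2$ on four surrogate leaves, with repetitions allowed;
- $1-\langle y,y'\rangle$ for the labels of two surrogate leaves;
- $1-\langle y,y_v\rangle$, where $v$ is a surrogate node and $y$ is a posterior sample computed from some of the surrogate leaves, with any window shape, any possible fitted lengths, and the seeds of any later slot.

By (d) and the rounding, a fitted length has $\mathcal O(1)$ possible values. There are thus $n^{\mathcal O(1)}$ choices in all, and $\Pr\{E_2\}\ge1-\delta/2$ for $K_1$ large enough. From now on we work on $E_1\cap E_2$.

For a function of the last two kinds, put $\sigma=1-\mathbb E_\circ h$ and $\hat\sigma=1-\bar h$. Then

$$\max\{\sigma,\hat\sigma\}\ge e^{-2DG}\quad\Longrightarrow\quad|\ln\hat\sigma-\ln\sigma|\le\epsilon G/4.\tag{3.5}$$

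Indeed, $0\le h\le2$ gives $\mathbb E_\circ h^2\le2\mathbb E_\circ h$. The hypothesis and (3.4) then give $\mathbb E_\circ h=\mathcal O(G)$, and hence $|\hat\sigma-\sigma|=\mathcal O(G/\sqrt K)$. Since $e^{-2DG}\ge4^{-D}$, this proves (3.5) for large $K$.

**Lemma 3.7.** *Every compound entry $P=(A,B)$ has the following properties.*

*(i) Its stem has length at most $(D+1)G$. Its links have length at most $(2+3\eta)G$, and at most $\nu(P)$ of them are longer than $(1+3\eta)G$.*

*(ii) For every node $v$ of its stem, $\hat\Delta(Y_P,S_v)\le\Delta_{v_Av}+\kappa G$.*

*Proof.* We use induction on the round. First let $P$ be any valid candidate. If $X$ is a compound subprobe at depth at least 2, then the path from $v_X$ to $v_{X_1}$ is a link of $A$ or $B$, and $v_X$ lies on the stem of $X$. The induction hypothesis gives

$$\hat\Delta(Y_X,S_{v_X})\le(\kappa+3)G.\tag{3.6}$$

For a taxon the left side is zero.

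Form the surrogate of the frontier, using the clades $U_X$. After nodes of degree two are suppressed, it has the shape of the window. Its edge lengths are those of the stem and the links, except that edges ending at depth $r$ are longer by at most $(\kappa+3)G$.

Suppose that (d) holds. By (3.5), all estimated frontier distances are within $\epsilon G/4$ of the surrogate distances. So every fitted length is within $\epsilon G$ of the surrogate length, and the stem has length at most $(D+1)G$. Since $r\ge3$, the surrogate lengths of the new links are their true lengths. Tests (e) and (f) now give (i).

The fitted tree rooted at $A$ consequently satisfies the hypotheses of Lemma 2.3. Its label distribution differs from the corresponding surrogate distribution by at most $N\epsilon G$ in total variation, as one sees by coupling edge by edge. In the surrogate, the closeness of the algorithm's sample to $v_A$ is therefore at least

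$$e^{-(\kappa-2)G}-2N\epsilon G\ge e^{-(\kappa-1)G}.$$

By (2.1) and the Markov property, its closeness to $v$ is its closeness to $v_A$ times $\sigma_{v_Av}$. The product is at least $e^{-2DG}$, so (3.5) gives (ii). □

Call a proper key *regular* if its stem has length at most $4G$, and the stem either has length at least $\phi$ or ends in a leaf. The next lemma shows that the table bypasses the short edges.

**Lemma 3.8.** *If $\mathbf x$ is regular, then slot $(j,\mathbf x)$ is filled whenever $|R(\mathbf x)|-1\le j\le n$. Its entry has count 0 unless $e_0$ lies in the subtree of one of the two clades of $R(\mathbf x)$.*

*Proof.* We use induction on $|R(\mathbf x)|$. Let $a$ be the end of the stem on the side of $x_1,x_2$. If $a$ is a leaf, let $A=a$.

Otherwise, for $i=1,2$, let $a_i$ be the first node on the path from $a$ to $x_i$ at distance at least $\eta G$ from $a$. If there is no such node, let $a_i=x_i$. Then $\Delta_{aa_i}\le(1+\eta)G$, unless the path contains $e_0$, in which case $\Delta_{aa_i}\le(2+\eta)G$. If $a_i=x_i$, put $x_i'=x_i$. Otherwise choose a taxon $x_i'$ such that the paths from $a$ to $x_i$ and to $x_i'$ part at $a_i$.

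The key $(x_1,x_1',x_2,x_2')$ has as its stem the path from $a_1$ to $a_2$. It is regular, because $\phi\le\eta G$ and $(3+2\eta)G\le4G$. Its region is smaller than $R(\mathbf x)$. Let $A$ be its entry in round $j-1$. Construct $B$ in the same way from $x_3,x_4$. Then $P=(A,B)$ is a valid candidate with key $\mathbf x$, and its new links are the paths just chosen. We check that it passes the tests.

Test (a) follows from validity. Consider a pairing required by (b) or (c). Its surrogate is a quartet tree with the required topology. The middle path is a new link ending at an internal node in case (b), and is the stem in case (c). Its length $\Delta$ thus lies in $[\phi,4G]$. By (3.6), the pendant lengths are at most $(\kappa+13)G$.

By Lemma 2.1, $\mathbb E_\circ W\ge c_1\Delta$ for a constant $c_1>0$, and $V:=\mathbb E_\circ W^2=\mathcal O(\Delta+G^2/m)$. Since $W^4\le W^2$, (3.4) gives

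$$\overline W\ge c_1\Delta-2\sqrt{\xi V}-2\xi,\qquad \overline{W^2}\le2V+3\xi.$$

The definitions of $\phi$ and $t$, together with $\phi\le\Delta$, give

$$\xi\le\frac\Delta K,\qquad \frac{\xi G^2}m\le\frac{\Delta^2}{K^2},\qquad t\le\frac1{\sqrt K},\qquad \frac{tG^2}m\le\frac\Delta{K^{3/2}},\qquad \frac\xi t\le\frac\Delta{\sqrt K}.$$

Hence $\overline W-t\overline{W^2}-\xi/t\ge c_1\Delta-\mathcal O(\Delta/\sqrt K)>0$ for large $K$. This applies to both orders of the last two probes, so the pairing is certified.

The surrogate distances in the window are at most

$$4G+2\big(3(r-1)+\kappa+3\big)G=(D-1)G,$$

so (d) follows from (3.5). As in Lemma 3.7, the new links are then fitted within $\epsilon G\le\eta G$. Thus (e) holds, and a new link is counted only if it contains $e_0$. The new links and the subtrees of the clades of $R(A)$ and $R(B)$ are edge-disjoint, and all lie in the subtrees of the clades of $R(\mathbf x)$. By induction, $\nu(P)\le1$, and $\nu(P)=0$ if the latter subtrees avoid $e_0$.

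So $P$ passes all tests, and the slot receives an entry of count at most $\nu(P)$. □

*Proof of Theorem 3.2.* All entries are valid, so the quartets initially put in $\mathcal Q$ are true in $\Psi(T)$. Suppose that both premises of (3.2) are true. Their stems start at the same node of the path from $x$ to $y$, and both run toward $z$. Every edge of the shorter stem separates $\{x,y\}$ from $\{w,w'\}$. By induction, every quartet of $\mathcal Q$ is true, and its stem contains the stem of a final entry.

If all quartets across a bipartition are true, its two sides span disjoint subtrees. Every kept bipartition therefore belongs to an edge of $\Psi(T)$.

Conversely, let $e$ be an internal edge with $\Delta_e\ge\phi$. Let $U_1,U_2$ and $U_3,U_4$ be the child clades of its two sides. Every key in $U_1\times U_2\times U_3\times U_4$ is regular, so its quartet belongs to $\mathcal Q$ by Lemma 3.8. Applying (3.2) first on one side and then on the other yields all quartets across $e$. A triple $x\in U_1$, $z\in U_3$, $w\in U_4$ produces the set $U_1\cup U_2$, so $e$ is kept. Since $\xi=\mathcal O(L/\ell)$ and $G\le4g$, this proves statement 1.

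For statement 2, put $\rho(\Delta)=\sqrt{\xi(\Delta+G^2/m)}+\xi$. A contracted edge has length below $\phi=K\rho(0)$, so it satisfies the bound.

Let $P=(A,B)$ be a final entry with stem length $\Delta$. By Lemma 3.7, the surrogate of $A_1,A_2,B_1,B_2$ has middle length $\Delta\le(D+1)G$ and pendant lengths at most $(\kappa+6)G$. Here a repeated taxon counts as two leaves on edges of length zero. Lemma 2.1 and (3.4) show that $\overline W$ is within $\mathcal O(\rho(\Delta))$ of $\psi(\Delta)$ times the product of the two surrogate closenesses. By (3.4) and (3.5), these closenesses and their estimates in (3.3) are bounded below by a positive constant and differ by $\mathcal O(\sqrt\xi)$. Moreover, $\psi(\Delta)\sqrt\xi=\mathcal O(\rho(\Delta))$, and $\psi^{-1}$ has bounded derivative on the clipping interval. Hence, for a constant $C_1$,

$$|\tilde\Delta_P-\Delta|\le C_1\rho(\Delta).$$

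Let $e$ be an edge of $T^*$. Some final entry has stem exactly $e$. For a pendant edge this follows from Lemma 3.8. For an internal edge, $\mathcal Q$ contains a quartet with stem exactly $e$, and that stem contains the stem of a final entry. Thus $\Delta_e^*\le\Delta_e+C_1\rho(\Delta_e)$.

Every entry in the minimum defining $\Delta^*_e$ has stem length $\Delta_e+z$ for some $z\ge0$. Its estimate is at least

$$\Delta_e+z-C_1\rho(\Delta_e)-C_1\sqrt{\xi z}\ \ge\ \Delta_e-C_1\rho(\Delta_e)-C_1^2\xi/4.$$

Therefore $|\Delta^*_e-\Delta_e|=\mathcal O(\rho(\Delta_e))$. Finally, $\Pr\{E_1\cap E_2\}\ge1-\delta$. □

## 4. Lower bounds.

We use the Hellinger method of Steel and Székely [21], keeping track of $m$ and $g$ and placing many independent instances in one tree. The bounds apply to all algorithms, regardless of running time.

**Theorem 4.1.** *Let $n\ge6$, $M=\lfloor n/3\rfloor$, $0<\delta\le1/2$ and $\alpha g\le1/2$.*

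*(i) Let $0<f\le g$. If an algorithm recovers $\Psi(T)$ with probability at least $1-\delta$ whenever all $p_e\in[f,g]$, then*

$$\ell\ge\frac1{16}\Big(\frac1f+\frac{g^2}{mf^2}\Big)\ln\frac M{8\delta}.$$

*(ii) Let $0\le f<f'\le g$. There is a fixed topology with $M$ marked edges, and with $p_e=g$ on the other edges, for which the following holds. Deciding for all marked edges whether $p_e=f$ or $p_e=f'$, with success probability at least $1-\delta$, requires*

$$\ell\ge\frac{f'+g^2/m}{16(f'-f)^2}\ln\frac M{8\delta}.$$

*Proof.* Take a rooted tree with $M$ disjoint three-leaf subtrees. In each one, mark the edge between its two internal nodes. Give all unmarked edges mutation probability $g$. Independently in each subtree, choose uniformly between two alternatives. In (i), the alternatives are the shapes $((x,y),z)$ and $((x,z),y)$, with probability $f$ on the marked edge. In (ii), they are the values $f$ and $f'$ on a fixed shape.

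Reveal the sequences at all nodes outside these subtrees. The $M$ decision problems are then independent. In one problem, let $\mu,\mu'$ be the two laws, at one site, of the three leaves and the parent of the subtree. Put

$$\mathsf H=1-\sum\sqrt{\mu\mu'}=\frac12\sum\big(\sqrt\mu-\sqrt{\mu'}\big)^2.$$

By symmetry, conditioning on the parent's symbol does not change $\mathsf H$. Any two distributions satisfy $\sum\min\{p,p'\}\ge\frac12(\sum\sqrt{pp'})^2$. So each problem has Bayes error at least $\frac14(1-\mathsf H)^{2\ell}$, and

$$e^{-2\delta}\le1-\delta\le\exp\big(-\tfrac M4(1-\mathsf H)^{2\ell}\big).$$

We show below that $\mathsf H\le1/2$. Then $1-\mathsf H\ge e^{-2\mathsf H}$, and so

$$\ell\ge\frac1{4\mathsf H}\ln\frac M{8\delta}.\tag{4.1}$$

An edge with mutation probability $p$ copies its symbol with probability $1-\alpha p$, and otherwise draws a fresh uniform symbol. Each of $\mu,\mu'$ thus has the form $(1-\alpha p)\mu_*+\alpha p\,\mu_{\mathrm{cut}}$. Here $\mu_*$ is the law of the four-leaf star, and $\mu_{\mathrm{cut}}$ is the law of two independent pairs. In particular $\mu,\mu'\ge\mu_*/2$. This gives $\mathsf H\le1/2$ and

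$$\mathsf H\le\frac14\sum\frac{(\mu-\mu')^2}{\mu_*}.\tag{4.2}$$

The first pair has the same marginal law under $\mu_{\mathrm{cut}}$ and $\mu_*$. Given that pair, each value of the second pair has probability at most $1/m$ under $\mu_{\mathrm{cut}}$, and at least $(g/(m-1))^2$ under $\mu_*$. Consequently

$$\sum\frac{\mu_{\mathrm{cut}}^2}{\mu_*}\le\max\frac{\mu_{\mathrm{cut}}}{\mu_*}\le\frac m{g^2}.\tag{4.3}$$

In case (i), the two laws share the component $(1-\alpha f)\mu_*$, so $\mathsf H\le2f$. Inequalities (4.2) and (4.3) give $\mathsf H\le2mf^2/g^2$. Together these yield $\mathsf H\le4f^2/(f+g^2/m)$.

In case (ii), (4.2) and (4.3) give $\mathsf H\le m(f'-f)^2/g^2$. Revealing whether the marked edge drew a fresh symbol can only increase $\mathsf H$. Comparing Bernoulli laws with parameters $\alpha f<\alpha f'\le1/2$ therefore gives $\mathsf H\le2(f'-f)^2/f'$. Together these yield $\mathsf H\le4(f'-f)^2/(f'+g^2/m)$.

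Substituting in (4.1) proves both parts. □

For $\delta\le1/8$ we have $\ln(M/(8\delta))=\Theta(L)$, so part (i) matches (1.3). In part (ii), take $f\le g/2$, and let $f'-f$ be a sufficiently small constant times

$$\min\Big\{g,\ \sqrt{(f+g^2/m)L/\ell}+L/\ell\Big\}.$$

The two values then cannot be told apart on all marked edges with probability $1-\delta$. Thus, whenever (1.2) is below the trivial error $\mathcal O(g)$, it is optimal at every scale of edge length, even if the topology is known.

## 5. Discussion and future research.

In the range of Theorem 3.2, sequences of length $\ell$ resolve a tree down to edges of length about $L/\ell+g\sqrt{L/(m\ell)}$. The first term is the cost of seeing a mutation on the edge at all. The second is the cost of distinguishing such mutations from coincident mutations on nearby edges. Neither the depth of the tree nor the presence of unresolvable edges adds to this cost.

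The restriction on $G$ is needed for a result of this form. Polynomial sequence lengths are necessary when $m=2$ and $G>\ln\sqrt2$ [15], and for every $m$ when $G>\ln2$ [16]. We do not improve (1.1) outside the range of the standing assumption, and the joint dependence on $f$ and $m$ there is not addressed here.

CQJ is slower than HGT, and the constants in our analysis are large. It would be useful to attain the same resolution with a much smaller table, and to extend the argument to substitution models with less symmetry.
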